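# The Price of a Changing Opponent: Completeness and Minimax Regret in Markov Games with Revealed Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study no-regret learning in Markov games with general function approximation when the opponent's policy is revealed after every episode. The DORIS algorithm of Zhan, Lee and Yang (2022) attains $\sqrt K$ regret over $K$ episodes under three conditions: realizability, a small Bellman Evaluation Eluder dimension $d$, and completeness with respect to an auxiliary class $\mathcal G$. A single agent can learn without the third condition. We show that a player facing a changing opponent cannot. Already at horizon two, every algorithm suffers regret $\Omega(\min\{K,\sqrt{dK\log|\mathcal G|}\})$, even when all other classes have size polynomial in $K$. At this horizon the DORIS bound is therefore optimal up to a constant factor. We then determine what is achievable without completeness when the opponent's play consists of at most $S$ stationary phases. Suppressing the horizon, the dimension and logarithmic factors, the minimax regret is $\sqrt K S^{1/4}+S$ against an oblivious opponent and $\sqrt K S^{1/3}+S$ against an adaptive one.

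## 1 Introduction

An agent in multi-agent reinforcement learning must learn an unknown environment while the other agents change their behavior. In a Markov game, competing with the best fixed policy in hindsight is exponentially hard if only the opponent's actions are seen. It becomes tractable in tabular games once the opponent's past policies are revealed (Liu et al., 2022). Zhan et al. (2022) extended this positive result to general function approximation. For finite classes, their algorithm DORIS has regret

$$\mathcal O\Big(H\sqrt{dK\log\big((|\mathcal F|+|\mathcal G|)\,|\Pi|\,KH/\delta\big)}\Big)\tag{1}$$

against an oblivious opponent. Here $H$ is the horizon, $\Pi$ is the player's policy class, $\mathcal F$ contains the action-value functions, and $d$ is the Bellman Evaluation Eluder (BEE) dimension.

The remaining object in (1) is an auxiliary class $\mathcal G$, which must contain the Bellman backup of every function in $\mathcal F$. This *completeness* assumption is demanding, because the backups of incorrect value functions can be far more complicated than the correct ones. A single agent does not need it: the agent can repeat a policy until the average Bellman error of an incorrect function becomes visible (Jiang et al., 2017; Jin et al., 2021). In a game, however, the player controls only part of the joint policy, and the opponent decides whether an experiment is ever repeated. This leads to the following question:

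> ***Is completeness necessary against a changing opponent, and what is the best possible regret without it?***

We show that it is necessary, and we find the minimax regret without it as a function of how often the opponent changes.

**Our Contributions.** We prove three results.

First, (1) is optimal up to a constant factor at $H=2$, even when $\log|\mathcal G|$ is its only large entropy term. Without $\mathcal G$, linear regret is unavoidable, although $d$ is a constant and all classes have size polynomial in $K$.

Second, we prove lower bounds under realizability alone for opponents with at most $S$ stationary phases. They scale as $\sqrt K S^{1/4}+S$ in the oblivious case and as $\sqrt K S^{1/3}+S$ in the adaptive case. The adaptive opponent gains this polynomial advantage only by choosing *when* to switch.

Third, we give an algorithm, LORE, that attains both rates. At $H=2$, when the log-size of the classes is at least $d$, the bounds match in $K$, $S$, $d$ and this log-size simultaneously, up to powers of $\log K$.

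### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\Lambda=\log(4K)$. Logarithms are natural. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide only absolute constants and powers of $\Lambda$.

### 1.2 Related works

**Learning against an adversarial opponent.** The closest work is Zhan et al. (2022), whose model and complexity measure we use. The exponential lower bounds of Tian et al. (2021) and Liu et al. (2022) need hidden opponent policies or a history-dependent comparator class. Ours use revealed policies and a small class of Markov comparators. Liu et al. (2026) adapt to the opponent's nonstationarity in tabular games with unobserved opponents, under a Nash-type benchmark.

**Learning without completeness.** OLIVE learns an MDP under realizability and low Bellman rank (Jiang et al., 2017), or low Bellman Eluder dimension over roll-in distributions (Jin et al., 2021). Dong et al. (2020) obtain $\sqrt K$ regret for low Bellman rank. Foster et al. (2023) and Liu et al. (2025) estimate squared average Bellman errors from batches whose length the learner chooses. Foster et al. (2022) show that realizability and coverage do not suffice in *offline* learning. Our player, in contrast, explores freely.

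**Techniques.** The lower bounds use the random-sign $\chi^2$ method from distribution testing (Paninski, 2008), a random codebook as in soft covering (Wyner, 1975), and the splitting of posteriors of Aumann and Maschler (1995). The algorithm builds on double sampling (Baird, 1995), the step sizes of Jin et al. (2018), and the lazy update rule of Xiong et al. (2023).

## 2 Preliminaries

### 2.1 Markov Games with Revealed Policies

A game has states $\mathcal S$, player actions $\mathcal A$, opponent actions $\mathcal B$, horizon $H$ and a fixed initial state $s_1$. Its transitions are $P_h(\cdot\mid s,a,b)$ and the player's rewards are $r_h(s,a,b)\ge0$. For Markov policies $\mu,\nu$, let $V_h^{\mu\times\nu}$ and $Q_h^{\mu\times\nu}$ be the player's value and action-value functions. We normalize them to lie in $[0,1]$.

In episode $t$ the player picks $\mu^t\in\Pi$ and the opponent picks $\nu^t\in\Pi'$. The player then observes $\nu^t$ and a trajectory of $\pi^t=\mu^t\times\nu^t$, including both agents' actions. Its regret is

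$$\mathrm{Regret}(K)=\max_{\mu\in\Pi}\sum_{t=1}^K\Big(V_1^{\mu\times\nu^t}(s_1)-V_1^{\pi^t}(s_1)\Big).$$

The opponent may know the game. It is *oblivious* if it fixes $\nu^1,\dots,\nu^K$ in advance, and *adaptive* if $\nu^t$ may depend on earlier episodes.

Episode $t$ is an *opening* if $t=1$ or $\nu^t\ne\nu^{t-1}$. An *$S$-phase opponent* always produces at most $S$ openings, where $S\in[K]$. Every opponent is a $K$-phase opponent.

### 2.2 Function Approximation

The player is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$. We set $f_{H+1}=0$. All classes in this paper are finite. Write $f_h(s,\mu,\nu)$ for the mean of $f_h(s,a,b)$ under $a\sim\mu_h(s)$ and $b\sim\nu_h(s)$, and define

$$(\mathcal T_h^{\mu,\nu}f_{h+1})(s,a,b)=r_h(s,a,b)+\mathbb E_{s'\sim P_h(\cdot\mid s,a,b)}f_{h+1}(s',\mu,\nu).$$

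**Assumption 1 (Realizability).** $Q^{\mu\times\nu}\in\mathcal F$ for all $\mu\in\Pi$ and $\nu\in\Pi'$.

**Assumption 2 (Generalized completeness).** The player knows a class $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_H$ of $[0,1]$-valued functions with $\mathcal T_h^{\mu,\nu}f_{h+1}\in\mathcal G_h$ for all $f\in\mathcal F$, $\mu\in\Pi$, $\nu\in\Pi'$ and $h\in[H]$.

**Definition 1 (BEE dimension; Zhan et al., 2022).** A sequence of distributions $q_1,\dots,q_n$ is *$\epsilon'$-independent* for a class $\Phi$ if each position $k$ has a *witness* $\phi\in\Phi$ with

$$\sum_{l<k}(\mathbb E_{q_l}\phi)^2\le\epsilon'^2<(\mathbb E_{q_k}\phi)^2 .$$

Let $\Phi_h=\{f_h-\mathcal T_h^{\mu,\nu}f_{h+1}:f\in\mathcal F,\mu\in\Pi,\nu\in\Pi'\}$. Let $\mathcal Q_h$ be the set of laws of $(s_h,a_h,b_h)$ under policies in $\Pi\times\Pi'$. Then $d_{\rm BEE}$ is the largest length of an $\epsilon'$-independent sequence in $\mathcal Q_h$ for $\Phi_h$, over all $h$ and all $\epsilon'\ge1/\sqrt K$.

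Zhan et al. (2022) use the minimum of this quantity and its analogue for point masses, so their bounds also hold with Definition 1. Their Theorem 1 gives (1) with probability $1-\delta$ under Assumptions 1 and 2 and $d_{\rm BEE}\le d$. Their Theorem 2 covers adaptive opponents, with an additional factor $|\Pi'|$ inside the logarithm.

## 3 Algorithm: LORE

Our algorithm, **L**azy **O**ptimism with **R**esidual **E**stimates, does not use $\mathcal G$. A *hypothesis* is a tuple $g=(f,\mu,\nu,h)\in\mathcal F\times\Pi\times\Pi'\times[H]$. Its observed residual in episode $t$, and the conditional mean of that residual, are

$$\ell_t(g)=f_h(s_h^t,a_h^t,b_h^t)-r_h^t-f_{h+1}(s_{h+1}^t,\mu,\nu),\qquad e_t(g)=\mathbb E_{\pi^t}\big[f_h-\mathcal T_h^{\mu,\nu}f_{h+1}\big].$$

Both lie in $[-2,1]$. LORE has three features.

- **Runs.** The player changes its policy rarely, so time splits into *runs* on which $\pi^t$ is constant. The *age* $j_t$ is the position of episode $t$ in its run.

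- **Products of residuals.** The sign of $e_t(g)$ can differ between runs, so averaging across runs can cancel the evidence against $g$. We instead multiply each residual by an average of the earlier residuals of its run. With a parameter $\rho\ge1$ and $\bar\ell_0=Z_0=0$, let
$$w_t=\frac{j_t-1}{j_t+\rho},\qquad Z_t=Z_{t-1}+w_t\,\bar\ell_{t-1}\,\ell_t,\qquad\bar\ell_t=w_t\bar\ell_{t-1}+(1-w_t)\ell_t.\tag{2}$$

- **Short memory.** A large $\rho$ makes the average forget quickly and gives young runs little weight. This limits the bias that an opponent can create by ending a run at a chosen moment.

**Algorithm 1 (LORE).** The inputs are $\rho$ and $\beta$. Choose $(\mu^1,f^1)\in\Pi\times\mathcal F$ arbitrarily. For $t=1,\dots,K$:

1. **Collect samples.** Play $\mu^t$. Observe the trajectory and $\nu^t$.
2. **Update statistics.** Set $j_t=1$ if $t$ is an opening or a selection followed episode $t-1$. Otherwise set $j_t=j_{t-1}+1$. Apply (2) to every hypothesis.
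3. **Test.** Raise an *alarm* if $t$ is not an opening and $\max_hZ_t(f^t,\mu^t,\nu^t,h)>10\beta$.
4. **Select.** After an opening or an alarm, make the *selection*
$$(\mu^{t+1},f^{t+1})\in\arg\max_{(\mu,f)\in\Pi\times\mathcal F}\Big\{f_1(s_1,\mu,\nu^t):\ \max_hZ_t(f,\mu,\nu^t,h)\le\beta\Big\},$$
choosing arbitrarily if no pair is feasible. After any other episode, keep the current pair.

Formally, a new run starts whenever $j_t=1$. Each opening is a run of length one. Like DORIS, LORE enumerates its classes and is not computationally efficient.

## 4 Theoretical Guarantees

In the lower bounds, $d\ge38$ is an integer, $\lambda\ge\max\{6,\log K\}$, and $c_0>0$ is an absolute constant.

**Definition 2.** A *$(d,\lambda)$-problem* is a collection of games with $H=2$ that share their state and action spaces and their classes $\mathcal F,\Pi,\Pi'$. Each class has at most $e^{3\lambda}$ elements. Every game in the collection satisfies Assumption 1 and $d_{\rm BEE}\le d$.

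The player knows the collection but not the game being played.

### 4.1 Optimality of DORIS

**Theorem 1 (Cost of the auxiliary class).** For every $m\ge0$ there are a $(d,\lambda)$-problem and a class $\mathcal G$ with $\log|\mathcal G|\le m+6\lambda$ such that the following hold. Every game in the problem satisfies Assumption 2. For every algorithm, some game in the problem and some oblivious opponent force, with probability at least $1/2$,

$$\mathrm{Regret}(K)\ge c_0\min\Big\{K,\ \sqrt{dK(\lambda+m)}\Big\}.$$

On this problem, (1) with constant $\delta$ is $\mathcal O(\sqrt{dK(\lambda+m)})$, and so is the adaptive bound of Zhan et al. (2022). Both are thus tight whenever they are below the trivial bound $K$.

Taking $d=38$, $\lambda=\max\{6,\log K\}$ and $m=K$ gives linear regret with $\mathcal F,\Pi,\Pi'$ of polynomial size. Hence Assumption 2 cannot be dropped.

### 4.2 Regret without Completeness

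We now assume realizability only and measure the opponent by its number of phases.

**Theorem 2 (Lower bounds).** In each case below there is a $(d,\lambda)$-problem with the following property. For every algorithm, some game in the problem and some $S$-phase opponent of the stated kind force, with probability at least $1/2$:

(a) *Oblivious opponent:*
$$\mathrm{Regret}(K)\ge c_0\min\Big\{K,\ \sqrt{dK\big(\lambda+\sqrt{S\lambda}\big)}+S\Big\}.$$

(b) *Adaptive opponent:*
$$\mathrm{Regret}(K)\ge c_0\min\Big\{K,\ \sqrt{dK\big(\lambda+S^{2/3}\lambda^{1/3}\big)}+\sqrt d\,S\Big\}.$$

For the upper bounds, let $H$ be arbitrary, $\delta\in(0,1)$, and $d\ge\max\{1,d_{\rm BEE}\}$. Define

$$\iota=\log\frac{5KH|\mathcal F||\Pi||\Pi'|}{\delta},\qquad L=100\,dH\Lambda^2,\qquad N=\min\{K,\,2S+L\}.$$

For an oblivious opponent, take $\rho=1$ and $J=L$. For an adaptive opponent, take $\rho=\min\{K/N,(1+N/\iota)^{1/3}\}$ and $J=N$. In both cases $1\le\rho\le K/N$, and we set

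$$\beta=600\Lambda\Big(\frac{J+\iota}{\rho}+\sqrt{\iota\rho(N+\iota)}\Big).\tag{3}$$

**Theorem 3 (Regret of LORE).** Under Assumption 1, LORE with these parameters satisfies the following against any $S$-phase opponent of the stated kind, with probability at least $1-\delta$:

(a) *Oblivious opponent:*
$$\mathrm{Regret}(K)\le\widetilde{\mathcal O}\Big(H\sqrt{dK\big(dH+\iota+\sqrt{S\iota}\big)}+S\Big).$$

(b) *Adaptive opponent:*
$$\mathrm{Regret}(K)\le\widetilde{\mathcal O}\Big(H\sqrt{dK\big(dH+\iota+S^{2/3}\iota^{1/3}\big)}+H\sqrt d\,S\Big).$$

Both bounds hold even against the best policy in $\Pi$ for each episode separately.

Define the *minimax regret* as the smallest regret bound that can be guaranteed with probability $3/4$ on every $(d,\lambda)$-problem. Such problems have $H=2$, and $\iota=\mathcal O(\lambda)$ when $\delta=1/4$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** If also $\lambda\ge d$, the minimax regret against $S$-phase opponents is

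$$\widetilde\Theta\Big(\min\big\{K,\ \sqrt{dK\lambda}\,(1+S/\lambda)^{1/4}+S\big\}\Big)\quad\text{(oblivious)},$$

$$\widetilde\Theta\Big(\min\big\{K,\ \sqrt{dK\lambda}\,(1+S/\lambda)^{1/3}+\sqrt d\,S\big\}\Big)\quad\text{(adaptive)}.$$

For example, with constant $d$, logarithmic $\lambda$ and $S=\sqrt K$, the two rates are $K^{5/8}$ and $K^{2/3}$.

**Intuitions on the regret bounds.** The leading term is about $\sqrt{dK\beta}$, where $\beta$ is the total squared Bellman error that can go undetected. Each phase adds noise of order one to $Z_t$. If phases end at fixed times, these contributions partly cancel, and $\beta\approx\sqrt S$. An adaptive opponent can end a phase when the noise opposes the signal. Short memory reduces the resulting bias to $S/\rho$ but raises the noise to $\sqrt{S\rho}$. Balancing the two gives $\beta\approx S^{2/3}$.

**Comparison with existing works.** Linear bandits give a lower bound of order $d\sqrt K$ (Dani et al., 2008). There $\mathcal G=\mathcal F$, so that bound says nothing about the auxiliary class. Without completeness, restarting a $\sqrt K$-regret single-agent method in every phase costs $\sqrt{SK}$. LORE does better by pooling evidence from phases that are individually too short to reject a hypothesis.

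## 5 Proof of Theorem 1 and Theorem 2

All the lower bounds use one family of games, in which a hidden policy is better than the others by $\epsilon$. The false claim that another policy is the good one has a nonzero Bellman error in every episode. Unless that policy is played, however, the error is small and its sign depends on the opponent's action.

### 5.1 Step 1: Construct the Games

Given a number $\gamma_\star>0$, chosen later, set

$$\gamma=\min\Big\{\gamma_\star,\frac4{\sqrt{d-2}}\Big\},\qquad\kappa=\frac\gamma{16},\qquad\epsilon=\kappa\sqrt{d-2}=\min\Big\{\frac{\gamma_\star\sqrt{d-2}}{16},\frac14\Big\}.\tag{4}$$

Thus $\gamma\le2/3$ and $\epsilon\ge6\kappa$.

Let $A=\lceil2Ke^\lambda\rceil$, $\mathcal A=[A]$ and $\mathcal B=[K]$. A state is a triple $(x,y,u)\in\{0,\dots,A\}\times\{\pm1\}\times\{\pm1\}^A$, and $s_1$ is any fixed state. The classes $\Pi=\{\mu_a\}_{a\in[A]}$ and $\Pi'=\{\nu_b\}_{b\in[K]}$ consist of the policies that always play one action. For $c\in[A]$ let

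$$R_c\big((x,y,u),a,b\big)=\frac12+\mathbb 1\{a=c,\ x\ne c\}\Big(\epsilon+\frac{y+u_c}8\Big)\in[0,1].$$

The value classes are $\mathcal F_1=\{\tfrac12,\tfrac12+\epsilon\}$, which has two constant functions, and $\mathcal F_2=\{R_c:c\in[A]\}$.

The game $M_{a^\star,\sigma}$ is indexed by $a^\star\in[A]$ and $\sigma\in\{\pm1\}^K$. Its rewards are $r_1=0$ and $r_2=R_{a^\star}$. After actions $(a,b)$ at step 1, the next state has $x=a\cdot\mathbb 1\{a\ne a^\star\}$. Its component $(y,u)$ has density

$$1+\sigma_b\gamma\,\psi(y,u),\qquad\text{where }\psi(y,u)=\frac{y-u_{a^\star}}2,$$

with respect to the uniform distribution. The transition at step 2 is irrelevant and is the same in all games.

**Lemma 1.** The games $M_{a^\star,\sigma}$ form a $(d,\lambda)$-problem. In $M_{a^\star,\sigma}$,
$$V_1^{\mu_a\times\nu}(s_1)=\tfrac12+\epsilon\,\mathbb 1\{a=a^\star\}\quad\text{for all }\nu\in\Pi'.$$
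Moreover, every backup $\mathcal T_1^{\mu,\nu}f_2$ either belongs to $\mathcal F_1$ or equals, for some $c\in[A]$,

$$G_{c,\sigma}(s,a,b)=\tfrac12+\mathbb 1\{a\ne c\}(\epsilon+\kappa\sigma_b).$$

*Proof.* See Appendix A.1.

### 5.2 Step 2: Reduce Regret to a Divergence

Draw $a^\star$ uniformly, and draw $\sigma$ independently from a prior. Our opponents play $\nu^t=\nu_{b_t}$. They choose $b_t$ using only $(a^\star,\sigma)$, private randomness, and earlier terms of the *stream* $(b_t,y_t,u_t)_{t\ge1}$. The law of the stream therefore does not depend on the player. Let $\mathbb P_{a^\star}$ be the law of its first $T$ terms given $a^\star$, averaged over $\sigma$.

**Lemma 2.** Let $T\le K$. Suppose one distribution $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_{a^\star}\|\mathbb P_0)\le\lambda/4$ for all $a^\star$. Then every algorithm has $\mathrm{Regret}(K)\ge T\epsilon$ with probability at least $5/8$.

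*Proof.* See Appendix A.2.

This probability includes the draw of the game, so some fixed game attains it. By (4), $K\epsilon$ is at least a constant times $\min\{K,\sqrt d\,K\gamma_\star\}$. It remains to make $\gamma_\star$ as large as the divergence condition allows.

### 5.3 Step 3: Oblivious Opponents

Fix a deterministic sequence $(b_t)$, and let $\mathbb P_0$ make the pairs $(y_t,u_t)$ independent and uniform. Under the uniform law, $\psi$ has mean $0$ and second moment $1/2$. With $\sigma'$ an independent copy of $\sigma$, Jensen's inequality gives

$$\exp\mathrm{KL}(\mathbb P_{a^\star}\|\mathbb P_0)\le\mathbb E_0\Big[\Big(\frac{d\mathbb P_{a^\star}}{d\mathbb P_0}\Big)^2\Big]=\mathbb E_{\sigma,\sigma'}\prod_{t\le T}\Big(1+\frac{\gamma^2}2\sigma_{b_t}\sigma'_{b_t}\Big).\tag{5}$$

The right side does not depend on $a^\star$.

**Proof of Theorem 1.** Take $T=K$, $b_t=t$ and $\gamma_\star^2=(\lambda+m)/(4K)$. Let $\sigma$ be a uniformly chosen entry of a list $\mathcal C$ of $n=\lceil e^m\rceil$ sign vectors. If the entries of $\mathcal C$ are drawn independently and uniformly, the right side of (5) has mean

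$$1-\frac1n+\frac{(1+\gamma^2/2)^K}{n}\le1+e^{\lambda/8}\le e^{\lambda/4}.$$

Fix a list that attains this bound, and keep only the games with $\sigma\in\mathcal C$. By Lemma 1, they all satisfy Assumption 2 with

$$\mathcal G_1=\mathcal F_1\cup\{G_{c,\sigma}:c\in[A],\ \sigma\in\mathcal C\},\qquad\mathcal G_2=\mathcal F_2 .$$

Here $|\mathcal G|\le(2+An)A\le(2A)^2e^m\le e^{6\lambda+m}$. Lemma 2 completes the proof. ∎

**Proof of Theorem 2(a).** Let $\sigma$ be uniform on $\{\pm1\}^K$. We treat the three terms separately and then use the construction for the largest.

- *The term $\sqrt{dK\lambda}$.* Take $T=K$, $b_t=1$ and $\gamma_\star^2=\lambda/(2K)$. Then (5) is at most $e^{K\gamma^2/2}\le e^{\lambda/4}$.

- *The term $\sqrt{dK}(S\lambda)^{1/4}$.* Take $T=K$ and $\gamma_\star^2=\sqrt{S\lambda}/K$. Split $[K]$ into $S$ intervals of lengths $n_i\le2K/S$, and let $b_t=i$ on the $i$-th interval. Then (5) is at most
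$$\prod_i\cosh\frac{n_i\gamma^2}2\le\exp\Big(\frac{\gamma^4}8\sum_in_i^2\Big)\le\exp\frac{K^2\gamma^4}{4S}\le e^{\lambda/4}.$$

- *The term $S$.* Take $T=S$, $b_t=\min\{t,S\}$ and $\gamma_\star=1$. Then (5) equals $1$ and $\epsilon=1/4$.

In each case Lemma 2 gives the required bound. ∎

### 5.4 Step 4: The Adaptive Opponent

Let $\sigma$ be uniform, $T=K$ and $p=S/(8K)$. The opponent tracks the belief about the current sign held by an observer who knows $a^\star$ and sees the stream. It times its switches to push this belief toward zero, while making the switching times look like independent coin flips.

Start with $b_1=1$ and $\theta_1=0$. After episode $t$, write $\psi_t=\psi(y_t,u_t)$ and compute

$$\theta_t'=\frac{\theta_t+\gamma\psi_t}{1+\theta_t\gamma\psi_t},\qquad\theta_t''=\operatorname{sign}(\theta_t')\,\frac{(|\theta_t'|-p)_+}{1-p}.$$

With probability

$$\frac{(1-p)(1+\sigma_{b_t}\theta_t'')}{1+\sigma_{b_t}\theta_t'},\tag{6}$$

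the opponent *stays* and sets $(b_{t+1},\theta_{t+1})=(b_t,\theta_t'')$. Otherwise it *switches* and sets $(b_{t+1},\theta_{t+1})=(b_t+1,0)$.

The numbers $\theta_t,\theta_t',\theta_t''$ remain in $(-1,1)$. Expression (6) is at most one because $|(1-p)\theta_t''-\theta_t'|\le p$.

Let $\mathbb P_0$ make the pairs $(y_t,u_t)$ uniform and the increments $b_{t+1}-b_t$ Bernoulli$(p)$, all independently.

**Lemma 3.** Under $\mathbb P_{a^\star}$, the number of switches is Binomial$(K-1,p)$. The divergence $\mathrm{KL}(\mathbb P_{a^\star}\|\mathbb P_0)$ is zero if $\gamma\le p$, and at most $96K\gamma^6/p^2$ otherwise.

*Proof.* See Appendix A.3.

**Proof of Theorem 2(b).** By Lemma 3, the condition of Lemma 2 holds for

$$\gamma_\star=\max\Big\{p,\ \Big(\frac{\lambda p^2}{384K}\Big)^{1/6}\Big\}.$$

For this choice, $K\gamma_\star$ is at least a constant times $S+\sqrt K\,S^{1/3}\lambda^{1/6}$.

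To obtain an $S$-phase opponent, forbid all switches after the first $S-1$. By Markov's inequality this changes the interaction with probability at most $Kp/S=1/8$. The regret is therefore at least $K\epsilon$ with probability at least $1/2$. The remaining term $\sqrt{dK\lambda}$ follows from part (a). ∎

## 6 Proof of Theorem 3

Call episode $t$ *admissible* if at most $L$ alarms occur before it. In that case at most $N$ runs meet $[t]$, since each opening starts at most two runs and each alarm at most one. Define

$$E_t(g)=\sum_{k\le t}w_k\,e_k(g)^2,\qquad g_h^t=(f^t,\mu^t,\nu^t,h).$$

### 6.1 Step 1: Prove Optimism

The main lemma says that $Z_t$ estimates $E_t$, although the runs end at data-dependent times.

**Lemma 4.** With probability at least $1-\delta$, every hypothesis $g$ and every admissible $t$ satisfy
$$|Z_t(g)-E_t(g)|\le\tfrac12E_t(g)+\beta .$$

*Proof.* See Appendix B.1.

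We work on this event. Let $T$ be the last admissible episode in $[K]$.

A hypothesis $(Q^{\mu\times\nu},\mu,\nu,h)$ has $E_t=0$ and hence $Z_t\le\beta$. So every pair $(\mu,Q^{\mu\times\nu^t})$ is feasible in a selection that follows an episode $t\le T$. If $t\le T$ is not an opening, then $(\mu^t,f^t)$ was selected for the opponent policy $\nu^t$. Consequently

$$\max_{\mu\in\Pi}V_1^{\mu\times\nu^t}(s_1)-V_1^{\pi^t}(s_1)\le f_1^t(s_1,\mu^t,\nu^t)-V_1^{\pi^t}(s_1)=\sum_{h=1}^He_t(g_h^t),\tag{7}$$

where the equality follows by telescoping along a trajectory of $\pi^t$.

### 6.2 Step 2: Bound the Errors and the Alarms

Suppose $t\le T$ and $w_t>0$. Then episode $t-1$ is in the same run, is not an opening, and raised no alarm. Thus $Z_{t-1}(g_h^t)\le10\beta$, and Lemma 4 gives

$$E_t(g_h^t)\le22\beta+4\le23\beta\qquad\text{for all }h.\tag{8}$$

The next lemma is a weighted form of the eluder counting argument (Russo and Van Roy, 2013; Jin et al., 2021; Xiong et al., 2023).

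**Lemma 5.** Inequality (8) implies $\sum_{t\le T}w_t\,e_t(g_h^t)^2\le186\,d\beta\Lambda^2$ for every $h$.

*Proof.* See Appendix B.2.

Consider a run $\{\tau,\dots,t\}\subseteq[T]$ that ends in an alarm triggered by $g=g_h^t$. Its pair was selected after episode $\tau-1$, so $Z_{\tau-1}(g)\le\beta$ and $E_{\tau-1}(g)\le4\beta$. The alarm gives $Z_t(g)>10\beta$ and $E_t(g)>6\beta$. The run therefore contributes more than $2\beta$ to one of the $H$ sums in Lemma 5.

It follows that $[T]$ contains at most $93\,dH\Lambda^2\le L$ alarms. If $T<K$, then $T+1$ would also be admissible. Hence $T=K$.

### 6.3 Step 3: Bound the Regret

At most $N$ episodes have $w_t=0$, and each costs at most one. For the others, $N\rho\le K$ gives

$$\sum_{t:w_t>0}\frac1{w_t}=\sum_{t:j_t\ge2}\Big(1+\frac{\rho+1}{j_t-1}\Big)\le K+2N\rho\Lambda\le3K\Lambda .$$

Sum (7) over these episodes, and apply the Cauchy–Schwarz inequality and Lemma 5. This yields

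$$\sum_{t=1}^K\Big(\max_{\mu\in\Pi}V_1^{\mu\times\nu^t}(s_1)-V_1^{\pi^t}(s_1)\Big)\le N+H\sqrt{558\,dK\beta\Lambda^3}.\tag{9}$$

Note that $N\le2S+\min\{K,L\}\le2S+\sqrt{KL}$. In the oblivious case, (3) gives

$$\frac\beta{600\Lambda}\le2(L+\iota)+\sqrt{2S\iota}.$$

In the adaptive case it gives

$$\frac\beta{600\Lambda}\le\frac{N(N+\iota)}K+2\iota^{1/3}(N+\iota)^{2/3}=\mathcal O\Big(\frac{S^2}K+L+\iota+S^{2/3}\iota^{1/3}\Big).$$

Substituting these bounds into (9) proves both parts. ∎

## 7 Conclusion

The auxiliary class in the analysis of DORIS reflects a real cost of facing a changing opponent, and no algorithm can improve the worst-case dependence on its size. Without such a class, the minimax regret grows polynomially in the number of opponent phases, with different exponents for oblivious and adaptive opponents.

Several questions remain. Our lower bounds have $H=2$, so they do not determine the dependence on the horizon. They also make no claim about narrower classes, such as games of low Bellman rank. We have not determined whether the $dH$ term in Theorem 3 is needed, or whether the same rates are attainable without knowing $S$.

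## A Proofs of Lemmas in Section 5

### A.1 Proof of Lemma 1

The largest class is $\mathcal F$, and $|\mathcal F|=2A\le5Ke^\lambda\le e^{3\lambda}$.

**Backups.** After actions $(a,b)$ at step 1, we have $\mathbb Ey=\sigma_b\gamma/2=-\mathbb Eu_{a^\star}$, and $\mathbb Eu_c=0$ for $c\ne a^\star$. The component $x$ never equals $a^\star$. For $c\ne a^\star$, it equals $c$ exactly when $a=c$. Therefore

$$\mathcal T_1^{\mu_{a'},\nu}R_c=\begin{cases}\frac12&\text{if }a'\ne c,\\ \frac12+\epsilon&\text{if }a'=c=a^\star,\\ G_{c,\sigma}&\text{if }a'=c\ne a^\star.\end{cases}\tag{10}$$

Since $Q_2^{\mu\times\nu}=R_{a^\star}$, taking $c=a^\star$ proves realizability and the formula for the values.

**Dimension at step 2.** The nonzero residuals are $R_c-R_{a^\star}$ with $c\ne a^\star$. By (10) and $G_{c,\sigma}(s_1,c,b)=\frac12$, each has mean $-\epsilon\mathbb 1\{a=a^\star\}$ under $\mu_a\times\nu_b$. Every member of an independent sequence must therefore have $a=a^\star$, and a second member has no witness. Such sequences have length at most one.

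**Dimension at step 1.** The distributions in $\mathcal Q_1$ are the point masses at $(s_1,a,b)$. By (10), the nonzero residuals are of two kinds.

1. The constants $\pm\epsilon$, and the functions $\epsilon\mathbb 1\{a=c\}-\kappa\sigma_b\mathbb 1\{a\ne c\}$. Their absolute values lie in $[\kappa,\epsilon]$ everywhere.
2. The functions $-\mathbb 1\{a\ne c\}(\epsilon+\kappa\sigma_b)$.

Let $(a_1,b_1),(a_2,b_2),\dots$ be an independent sequence. A witness of the first kind at position $k$ requires $(k-1)\kappa^2<\epsilon^2=(d-2)\kappa^2$, so $k\le d-2$.

A witness of the second kind, with index $c$, requires $a_k\ne c$. It also allows at most one $l<k$ with $a_l\ne c$, because $(\epsilon+\kappa)^2/(\epsilon-\kappa)^2\le49/25<2$.

Suppose the sequence has length at least $d+1$. Then positions $d-1$, $d$ and $d+1$ have witnesses of the second kind. Each of their indices equals at least two of $a_1,a_2,a_3$, so all three indices are the same $c$. But then $a_{d-1}\ne c$ and $a_d\ne c$, which the witness at position $d+1$ does not allow. Hence $d_{\rm BEE}\le d$. ∎

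### A.2 Proof of Lemma 2

Given the stream and the algorithm's random seed, simulate $T$ episodes in which $x$ always equals the player's first action and the second reward is always $1/2$. Let $I\subseteq[A]$ be the set of actions that the player uses in this simulation. Then $|I|\le2K$.

If $a^\star\notin I$, induction on the episodes shows that the real interaction equals the simulated one up to episode $T$. By Lemma 1, each of these episodes then has regret $\epsilon$, and later episodes have nonnegative regret.

Let $q$ be the probability that $a^\star\in I$. If the stream were instead drawn from $\mathbb P_0$ independently of $a^\star$, this event would have probability $q_0\le2K/A\le e^{-\lambda}$. The data-processing inequality gives

$$\frac\lambda4\ge q\log\frac q{q_0}+(1-q)\log\frac{1-q}{1-q_0}\ge q\lambda-\log2 .$$

Since $\lambda\ge6$, we obtain $q\le3/8$. ∎

**Remark.** The set $I$ may depend on the stream in any way. The lower bounds therefore hold even if $\nu^t$ is announced before the player chooses $\mu^t$.

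### A.3 Proof of Lemma 3

We condition on $a^\star$ throughout. Let $\mathcal H_t$ consist of the first $t-1$ terms of the stream together with $b_t$. It determines $\theta_t$.

**The posterior.** We show by induction that, given $\mathcal H_t$, the sign $\sigma_{b_t}$ has mean $\theta_t$, and the signs with larger indices are uniform and independent of it. This holds for $t=1$.

Suppose it holds at $t$. Then $(y_t,u_t)$ has conditional density $1+\theta_t\gamma\psi$. By Bayes' rule, observing this pair changes the mean of $\sigma_{b_t}$ to $\theta_t'$. By (6), for $z=\pm1$, the conditional probability that $\sigma_{b_t}=z$ and the opponent stays is

$$(1-p)\,\frac{1+z\theta_t''}2 .$$

Thus the opponent stays with probability $1-p$, whatever has been observed, and the posterior mean is then $\theta_t''$. After a switch the new sign is unused, so its mean is zero. This completes the induction and proves the claim about the number of switches.

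The chain rule and the inequality $\mathrm{KL}\le\chi^2$ now give

$$\mathrm{KL}(\mathbb P_{a^\star}\|\mathbb P_0)\le\frac{\gamma^2}2\sum_{t=1}^K\mathbb E\theta_t^2.\tag{11}$$

If $\gamma\le p$, then $\theta_t=0$ implies $|\theta_t'|\le p$ and hence $\theta_{t+1}=0$. The divergence is then zero. Assume from now on that $\gamma>p$.

**A cubic potential.** The increment

$$\theta_t'-\theta_t=\frac{\gamma\psi_t(1-\theta_t^2)}{1+\theta_t\gamma\psi_t}$$

has mean zero given $\mathcal H_t$, and its absolute value is at most $2\gamma$. The second derivative of $|z|^3$ is $6|z|$, so Taylor's theorem gives

$$\mathbb E|\theta_t'|^3\le\mathbb E|\theta_t|^3+12\gamma^2\,\mathbb E|\theta_t|+24\gamma^3.\tag{12}$$

Next condition on $\mathcal H_t$ and $(y_t,u_t)$, and let $z=|\theta_t'|$. If $z\le p$, then $\theta_{t+1}=0$. If $z>p$, then $(1-p)|\theta_t''|=z-p$ and $|\theta_t''|\le z$. In this case the conditional mean of $|\theta_{t+1}|^3+p\theta_{t+1}^2$ is at most $(z-p)z^2+pz^2=z^3$. Hence

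$$\mathbb E|\theta_{t+1}|^3+p\,\mathbb E\theta_{t+1}^2\le\mathbb E|\theta_t'|^3.\tag{13}$$

Combine (12) and (13), and sum over $t<K$. Using $\theta_1=0$ and $12\gamma^2|\theta|\le p\theta^2/2+72\gamma^4/p$, we obtain

$$\frac p2\sum_{t=1}^K\mathbb E\theta_t^2\le K\Big(\frac{72\gamma^4}p+24\gamma^3\Big)\le\frac{96K\gamma^4}p .$$

Substituting this into (11) proves the lemma. ∎

## B Proofs of Lemmas in Section 6

### B.1 Proof of Lemma 4

Fix a hypothesis and omit it from the notation. For an oblivious opponent, also fix its sequence of policies.

Let $\mathfrak F_{k-1}$ be generated by the first $k-1$ episodes and $\pi^k$. Then $j_k$ and $e_k$ are $\mathfrak F_{k-1}$-measurable. Put $\xi_k=\ell_k-e_k$, and define $\bar\xi_k$ from $(\xi_k)$ by the averaging rule in (2). Since $e_k$ is constant on each run, $\bar\ell_k=e_k+\bar\xi_k$.

Hoeffding's lemma gives $\mathbb E[\exp(z\xi_k)\mid\mathfrak F_{k-1}]\le\exp(2z^2)$. Thus, for any bounded predictable sequence $(c_k)$ and any real $z$,

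$$\exp\Big(z\sum_{k\le t}c_k\xi_k-2z^2\sum_{k\le t}c_k^2\Big)\ \text{ is a supermartingale.}\tag{14}$$

**Step 1: Control the running averages.** Let $\eta_j=(\rho+1)/(j+\rho)$, which equals $1-w_k$ at age $j$. At that age, $\bar\xi_k$ is a linear combination of the first $j$ noises of the run, with deterministic coefficients. Their sum of squares $\zeta_j$ satisfies $\zeta_1=1$ and $\zeta_j=(1-\eta_j)^2\zeta_{j-1}+\eta_j^2$. Since $(1-\eta_j)\eta_{j-1}\le\eta_j$, induction gives $\zeta_j\le\eta_j$.

Let $Y_{i,j}$ be this linear combination for the $i$-th run, with zeros in place of any episodes that the run does not reach. Set $X_i=\max_{j\le K}Y_{i,j}^2/\eta_j$. Conditionally on the history at the start of run $i$, (14) gives $\mathbb E\exp(zY_{i,j})\le\exp(2z^2\eta_j)$. Averaging over a centered Gaussian $z$ of variance $1/(8\eta_j)$ yields

$$\mathbb E\exp\big(Y_{i,j}^2/(16\eta_j)\big)\le\sqrt2 .$$

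So $\exp(X_i/16)$ has conditional mean at most $2K$. The variables $X_1,\dots,X_{i-1}$ are known when run $i$ starts. Successive conditioning therefore gives

$$\mathbb E\sum_{I\subseteq[K]}(2K^2)^{-|I|}\exp\Big(\frac1{16}\sum_{i\in I}X_i\Big)\le\Big(1+\frac1K\Big)^K<3 .$$

By Markov's inequality, with probability at least $1-3\exp(-\iota)$,

$$\sum_{i\in I}X_i\le32\Lambda(|I|+\iota)\qquad\text{for all }I\subseteq[K].\tag{15}$$

Also $\sum_{j\le K}\eta_j\le2\rho\Lambda$. On the event (15), every admissible $t$ thus satisfies

$$\sum_{k\le t}\bar\xi_k^2\le64\rho\Lambda^2(N+\iota).\tag{16}$$

**Step 2: Decompose the statistic.** Fix $t$ and truncate the last run at $t$. Consider a run of length $n$ with mean residual $e$. Index its episodes by their ages, and put $v_j=j/(j+\rho)$. The run contributes

$$\sum_{j\le n}w_j(e+\bar\xi_{j-1})\xi_j+e\sum_{j\le n}w_j\bar\xi_{j-1}$$

to $Z_t-E_t$. The averaging rule and $(j+\rho)w_j=j-1$ give

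$$\rho w_j\bar\xi_{j-1}=(j-1)\bar\xi_{j-1}-j\bar\xi_j+(\rho+1)v_j\xi_j .$$

Summing over the run, we get

$$\sum_{j\le n}w_j\bar\xi_{j-1}=\Big(1+\frac1\rho\Big)\sum_{j\le n}v_j\xi_j-\frac n\rho\,\bar\xi_n .$$

The last term depends on when the run ends. The two kinds of opponent differ only in how we handle it.

*Adaptive opponent.* Call every run *exceptional*. Put $\alpha_j=w_j+(1+1/\rho)v_j$ and $\omega=1$.

*Oblivious opponent.* Cut $[t]$ immediately before and after every opening. The resulting pieces are deterministic, and each run lies in one piece. Let $n^*\ge n$ be the length that the run would have if it lasted to the end of its piece. This number is determined when the run starts. Call the run *exceptional* if $n<n^*$, which requires an alarm before $t$.

Since $\rho=1$, we have $n\bar\xi_n=\frac2{n+1}\sum_{j\le n}j\xi_j$. Therefore

$$n\bar\xi_n=\sum_{j\le n}\frac{2j}{n^*+1}\,\xi_j+\omega\,n\bar\xi_n,\qquad\text{where }\omega=1-\frac{n+1}{n^*+1}.$$

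Here $\omega=0$ unless the run is exceptional. Put $\alpha_j=w_j+2v_j-2j/(n^*+1)$.

Return to indexing by episodes. In both cases we have shown that

$$Z_t-E_t=\sum_{k\le t}c_k\xi_k-\sum_{i\text{ exceptional}}\omega_i\,\frac{n_i}\rho\,e_{(i)}\,\bar\xi_{(i)},\qquad c_k=\alpha_ke_k+w_k\bar\xi_{k-1}.\tag{17}$$

Here $n_i$, $e_{(i)}$ and $\bar\xi_{(i)}$ are the length, mean residual and final noise average of run $i$, and $\omega_i\in[0,1]$.

The coefficients $c_k$ are predictable, and $0\le\alpha_k\le3v_k$. On a non-exceptional run of length one, $n^*=1$ and so $\alpha_k=0$. If $t$ is admissible, at most $J$ runs are exceptional.

**Step 3: Bound the two terms.** Set

$$z=\frac1{576\Lambda}\sqrt{\frac\iota{\rho(N+\iota)}}\le\frac1{576}.$$

Apply (14) with $\pm z$, and take a union bound over $t$. With probability at least $1-2K\exp(-\iota)$,

$$\Big|\sum_{k\le t}c_k\xi_k\Big|\le2z\sum_{k\le t}c_k^2+\frac\iota z\qquad\text{for all }t\in[K].\tag{18}$$

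Assume (15) and (18), and let $t$ be admissible. Let $U_i$ be the sum of $v_ke_k^2$ over run $i$. Let $U$ be the sum of the $U_i$ over all runs except the non-exceptional runs of length one.

At ages $j\ge2$ we have $v_j\le2w_j$, and also $v_1\le2w_2$. So $\sum_jv_j\le4\sum_jw_j$ on any run of length at least two. A run of length one has $U_i\le4/\rho$. Hence

$$U\le4E_t+4J/\rho.\tag{19}$$

By (16), $\sum_{k\le t}c_k^2\le18U+128\rho\Lambda^2(N+\iota)$. Thus (18) gives

$$\Big|\sum_{k\le t}c_k\xi_k\Big|\le\frac U{16}+577\Lambda\sqrt{\iota\rho(N+\iota)}.\tag{20}$$

For an exceptional run,

$$U_i\ge\frac{n_i^2e_{(i)}^2}{2(n_i+\rho)}\qquad\text{and}\qquad\bar\xi_{(i)}^2\le\frac{2\rho X_i}{n_i+\rho}.$$

Its term in (17) therefore has absolute value at most $2\sqrt{U_iX_i/\rho}\le U_i/16+16X_i/\rho$. By (15), these terms sum in absolute value to at most

$$\frac U{16}+\frac{512\Lambda(J+\iota)}\rho.\tag{21}$$

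Combining (17) with (19)–(21) gives $|Z_t-E_t|\le E_t/2+\beta$.

The failure probability for one hypothesis is at most $5K\exp(-\iota)$. A union bound over the $H|\mathcal F||\Pi||\Pi'|$ hypotheses completes the proof. ∎

### B.2 Proof of Lemma 5

Fix $h$. Every positive weight lies in $[1/(K+2),1]$. The episodes $t\le T$ with $w_t>0$ therefore split into at most $1+\log_2(K+2)\le2\Lambda$ groups of the form $I=\{t:w/2<w_t\le w\}$, where $w\in\{1,\frac12,\frac14,\dots\}$.

Fix one group. By (8),

$$\sum_{k\in I,\ k\le t}e_k(g_h^t)^2\le B:=\frac{46\beta}w\qquad\text{for all }t\in I.\tag{22}$$

For $z\ge1/K$, let $n(z)$ be the number of $t\in I$ with $e_t(g_h^t)^2>z$. We claim that $n(z)\le2dB/z$. If $z\ge B$, then $n(z)=0$ by (22).

If $z<B$, process the counted episodes in increasing order. Put each $t$ into the first list, possibly empty, whose current members $k$ satisfy $\sum_ke_k(g_h^t)^2\le z$. By (22), fewer than $B/z$ lists can refuse $t$. Hence at most $B/z+1\le2B/z$ lists are used. The step-$h$ distributions of the episodes in each list form a $\sqrt z$-independent sequence for $\Phi_h$. Each list thus has at most $d$ members, which proves the claim.

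Since $e_t^2\le4$ and $|I|\le K$, integration gives

$$\sum_{t\in I}w_t\,e_t(g_h^t)^2\le w\Big(1+\int_{1/K}^4\frac{2dB}z\,\mathrm dz\Big)\le1+92\,d\beta\Lambda\le93\,d\beta\Lambda .$$

Summing over the at most $2\Lambda$ groups proves the lemma. ∎
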